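# EXACT STRONG LAWS FOR CHANGING LIPSCHITZ FUNCTIONS OF ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n, n\ge1\}$ be a stationary associated sequence with finite variance and summable covariances. Let $g_n$ be nonrandom functions with $Eg_n(X_1)=0$ and Lipschitz constants at most $L_n$, where $L_n$ is nondecreasing. It is shown that $n^{-1}\sum_{j\le n}g_n(X_j)\to0$ almost surely for all such sequences and functions if and only if $L_n=O(\sqrt{n/\log n})$. If $L_n=1$, $X_1$ has a bounded density on $[0,1]$ and the covariances are $O(k^{-a})$, the worst-case almost sure order of the sums is $\sqrt n(\log n)^{3/(2a)-1}$ for $1<a<3/2$ and $\sqrt{n\log\log n}$ for $a\ge3/2$. A law of the single logarithm with exact constant is obtained when the functions also depend on $j$. The proofs rest on maximal inequalities, one of which has the Gaussian constant and needs only second moments. An application to kernel estimators is given.

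*Key words and phrases*: Associated sequences, strong law of large numbers, triangular arrays, maximal inequality, kernel estimators.

## 1. Introduction

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence with $0<\operatorname{Var}X_1<\infty$. Assume that it is associated, that is, any two square integrable, coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance (Esary *et al.* (1967)). Put $\rho_k=\operatorname{Cov}(X_1,X_{1+k})$ and $S_n(g)=\sum_{j=1}^ng(X_j)$. We consider two conditions, the second of which implies the first.

(A) $\sigma^2=\rho_0+2\sum_{k\ge1}\rho_k<\infty$.

(B) $X_1$ takes values in $[0,1]$ and has a bounded density, and $\rho_k=O(k^{-a})$ for a given $a>1$.

Sums of a fixed function have been studied at length. Newman (1980) proved the central limit theorem under (A), and strong laws are due to Newman (1984) and Birkel (1989). Almost sure rates under stronger assumptions were obtained by Dabrowski (1985) and Xing *et al.* (2008), among others.

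In curve estimation, however, the function changes with the sample size. For this reason Bagai and Prakasa Rao (1995, Theorem 2.1) gave the following strong law: under (A), $S_n(g_n)/n\to0$ a.s. if the $g_n$ are centred and their derivatives are bounded uniformly in $n$. They applied it to rescaled kernels, whose derivatives are of order $h_n^{-2}$ and so are not uniformly bounded. This raises a question. *How fast may the derivatives grow before the strong law fails?* In other words, how large can $S_n(g_n)$ be when each $g_n$ is centred and 1-Lipschitz?

We show that, for nonrandom $g_n$, almost surely

$$
S_n(g_n)=\begin{cases}
o(\sqrt{n\log n}) & \text{under (A)},\\
O\big(\sqrt n\,(\log n)^{3/(2a)-1}\big) & \text{under (B) with } 1<a<3/2,\\
O(\sqrt{n\log\log n}) & \text{under (B) with } a\ge3/2.
\end{cases}
$$

None of these bounds can be improved, even for uniformly distributed $X_1$. Thus, under (B), the order for independent observations is guaranteed exactly when $a\ge3/2$, and every power of $\log n$ strictly between $0$ and $1/2$ occurs below that threshold.

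The two obvious approaches do not give this. The functions $g_n$ are unrelated, so the usual maximal inequalities do not connect different $n$, and Chebyshev's inequality gives probabilities that are far from summable. On the other hand, the supremum of $S_n(g)$ over all centred 1-Lipschitz $g$ can exceed $\sqrt n$ by a power of $n$ (Remark 3.1). We bound instead the expected maximum over finitely many functions. This is done in Section 2. The strong laws and their sharpness are proved in Section 3, and kernel estimators are treated in Section 4.

Apart from Bagai and Prakasa Rao (1995), the closest results that we know concern weighted sums. Çağın and Oliveira (2014) treat associated variables with normalization $n^{1/p}$, $1<p<2$. For independent variables, laws of the single logarithm appear in Lai (1974) and Li *et al.* (1995). Theorem 2.1 below is an analogue of Nemirovski's inequality for independent vectors (see Dümbgen *et al.* (2010)). Hill (2025) has versions of that inequality under mixing or physical dependence, with higher moments. Interpolation with a smooth maximum is borrowed from Chatterjee (2005), and Chernozhukov *et al.* (2013) use it for Gaussian approximation.

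## 2. Preliminaries

The letter $c$ stands for positive constants which may change from line to line. A function $T$ on $R^n$ is called $b$-Lipschitz if $|T(\boldsymbol x)-T(\boldsymbol y)|\le b\sum_j|x_j-y_j|$. In that case both functions $b\sum_jx_j\pm T(\boldsymbol x)$ are nondecreasing. Let $\mathcal L$ be the class of 1-Lipschitz functions $g$ on $R$ with $Eg(X_1)=0$.

LEMMA 2.1. (Newman (1980, 1984)) *Let $U,V,U_1,V_1$ be square integrable functions of an associated vector, such that $U_1\pm U$ and $V_1\pm V$ are nondecreasing. Then $|\operatorname{Cov}(U,V)|\le\operatorname{Cov}(U_1,V_1)$.*

PROOF. Add the inequalities $\operatorname{Cov}(U_1+U,V_1\pm V)\ge0$ and $\operatorname{Cov}(U_1-U,V_1\mp V)\ge0$. ∎

Put $Y_j(x)=1\{X_j>x\}-P(X_j>x)$. For Lipschitz $g$,

$$
g(X_j)-Eg(X_j)=\int g'(x)Y_j(x)\,dx. \tag{2.1}
$$

The bound $\int|Y_j(x)|dx\le|X_j|+E|X_j|$ justifies the uses of Fubini's theorem below.

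Under (A), define $u(\ell)=2\sum_{k\ge1}\min(1,k/\ell)\rho_k$. Then $u$ decreases to $0$, and

$$
\operatorname{Var}(X_1+\dots+X_\ell)=\ell\{\sigma^2-u(\ell)\}. \tag{2.2}
$$

Hence the total covariance between $\ell$ consecutive variables and all the others is at most $\ell u(\ell)$.

Extend the sequence to all integer indices, and let $\gamma$ be the measure with density $\sum_{k\in Z}\operatorname{Cov}(Y_0(x),X_k)\ge0$. Its total mass is $\sigma^2$. For a Borel set $D$, the variables $\int_D\sum_{j\le N}Y_j$ and $\int_{D^c}\sum_{j\le N}Y_j$ are nondecreasing functions of the sample. Therefore

$$
\operatorname{Var}\Big(\int_D\sum_{j\le N}Y_j(x)dx\Big)\le\operatorname{Cov}\Big(\int_D\sum_{j\le N}Y_j(x)dx,\ \sum_{j\le N}X_j\Big)\le N\gamma(D). \tag{2.3}
$$

For $\beta>0$ and $z\in R^M$, let $\Phi(z)=\beta^{-1}\log\sum_ke^{\beta z_k}$. Then

$$
\max_kz_k\le\Phi(z)\le\max_kz_k+\beta^{-1}\log M. \tag{2.4}
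$$

Give $\{1,\dots,M\}$ the probability weights proportional to $e^{\beta z_k}$. The first three directional derivatives of $\Phi$ are then a mean, $\beta$ times a covariance, and $\beta^2$ times a third mixed central moment. So, for vectors $e_1,e_2,e_3$ of maximum norm at most one,

$$
|\Phi'(z)[e_1]|\le1,\qquad|\Phi''(z)[e_1,e_2]|\le\beta,\qquad|\Phi'''(z)[e_1,e_2,e_3]|\le2\beta^2. \tag{2.5}
$$

Our first inequality does not require stationarity.

THEOREM 2.1. *Let $X_1,\dots,X_n$ be associated, with finite variances. Let $g_{kj}$ be 1-Lipschitz functions and $Z_k=\sum_{j=1}^n\{g_{kj}(X_j)-Eg_{kj}(X_j)\}$, $1\le k\le M$. Then*

$$
E\max_{k\le M}Z_k\le\sqrt{2\operatorname{Var}(X_1+\dots+X_n)\log M}.
$$

PROOF. Write $S=\sum_jX_j$, $Z=(Z_k)_{k\le M}$ and $e_j(x)=(g_{kj}'(x))_{k\le M}$. By (2.1),

$$
\frac d{dt}E\Phi(tZ)=E\,\Phi'(tZ)[Z]=\sum_j\int\operatorname{Cov}\big(Y_j(x),\Phi'(tZ)[e_j(x)]\big)dx .
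$$

For fixed $j$, $x$ and $t\ge0$, the variable $\Phi'(tZ)[e_j(x)]$ is a $t\beta$-Lipschitz function of the sample, by (2.5). Lemma 2.1 gives

$$
\frac d{dt}E\Phi(tZ)\le t\beta\sum_j\int\operatorname{Cov}(Y_j(x),S)\,dx=t\beta\operatorname{Var}S .
$$

Integrating over $0\le t\le1$, we get $E\max_kZ_k\le\beta^{-1}\log M+\frac12\beta\operatorname{Var}S$. Now minimize over $\beta$. ∎

The constant 2 cannot be lowered. To see this, take independent standard normal $X_j$ and $g_{kj}(x)=\pm x$, with signs from a large Hadamard matrix.

The next inequality separates short lags from long ones. In its two leading terms, only the long lags are multiplied by the logarithm of the number of functions.

THEOREM 2.2. *Suppose that* (A) *holds and $0\le X_1\le1$. Put*

$$
\tau(\ell)=\frac1\ell\int_0^1\operatorname{Var}\{Y_1(x)+\dots+Y_\ell(x)\}dx.
$$

*Let $\mathcal G\subset\mathcal L$ be finite and nonempty, let $1\le\ell\le N$ be integers, and put $m=\log(2N|\mathcal G|)$. Then, with $c$ depending only on $\sigma$,*

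$$
E\max_{g\in\mathcal G}\max_{n\le N}|S_n(g)|\le2\sqrt{N\tau(\ell)}+2\sqrt{Nu(\ell)m}+c(N\ell^2m^2)^{1/3}.
$$

PROOF. Let $B_1,\dots,B_p$, $p=\lfloor N/\ell\rfloor$, be the first $p$ consecutive blocks of $\ell$ indices. Regard $W_b=\sum_{j\in B_b}Y_j$ as an element of $L^2[0,1]$, and note that $|W_b(x)|\le\ell$.

Index the coordinates by $k=(\epsilon,g,s)$, where $\epsilon=\pm1$, $g\in\mathcal G$ and $1\le s\le p$. Put

$$
e_b(x)=\big(\epsilon g'(x)1\{b\le s\}\big)_k,\qquad A_bw=\int_0^1e_b(x)w(x)dx,\qquad Z=\sum_bA_bW_b .
$$

The maximum norm of $A_bw$ is at most $\|w\|_2$. Also $Z_k=\epsilon S_{s\ell}(g)$. Since $|g|\le1$ on $[0,1]$, the maximum in the theorem is at most $\max_kZ_k+\ell$.

Let $G_1,\dots,G_p$ be independent centred Gaussian elements of $L^2[0,1]$ with the covariance of $W_1$, independent of the sample. Put $Z^*=\sum_bA_bG_b$. By Doob's inequality,

$$
E\max_kZ_k^*\le E\max_{s\le p}\|G_1+\dots+G_s\|_2\le2\sqrt{N\tau(\ell)}. \tag{2.6}
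$$

We replace the $W_b$ by the $G_b$ one at a time. Let $R_b=\sum_{i<b}A_iG_i+\sum_{i>b}A_iW_i$. Since $G_b$ is independent of $R_b$, Taylor's formula gives

$$
E\Phi(R_b+A_bW_b)-E\Phi(R_b+A_bG_b)=I_1+\tfrac12I_2+I_3,
$$

where

$$
\begin{aligned}
I_1&=\int_0^1\operatorname{Cov}\big(W_b(x),\Phi'(R_b)[e_b(x)]\big)dx,\\
I_2&=\int_0^1\!\!\int_0^1\operatorname{Cov}\big(W_b(x)W_b(y),\Phi''(R_b)[e_b(x),e_b(y)]\big)dx\,dy,\\
|I_3|&\le\beta^2\big(E\|W_b\|_2^3+E\|G_b\|_2^3\big)\le c\beta^2\ell^3 .
\end{aligned}
$$

Condition on the Gaussian elements. By (2.5), the second arguments of the two covariances are $\beta$-Lipschitz and $2\beta^2$-Lipschitz functions, respectively, of the variables in the later blocks. Moreover, both functions

$$
\ell\{W_b(x)+W_b(y)\}\pm W_b(x)W_b(y)
$$

are nondecreasing in the sample. Lemma 2.1 and the remark following (2.2) now yield

$$
|I_1|\le\beta\ell u(\ell),\qquad|I_2|\le4\beta^2\ell^2u(\ell)\le4\sigma^2\beta^2\ell^2 .
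$$

Summing over $b$ and using (2.4) and (2.6), we obtain

$$
E\max_kZ_k\le2\sqrt{N\tau(\ell)}+m/\beta+\beta Nu(\ell)+c\beta^2N\ell^2 .
$$

Choose $1/\beta=\{Nu(\ell)/m\}^{1/2}+(N\ell^2/m)^{1/3}$. The extra term $\ell$ is absorbed because $\ell\le(N\ell^2)^{1/3}$. ∎

To estimate $\tau(\ell)$ we need an integrated bound on covariances of indicators. For pointwise bounds, see Bagai and Prakasa Rao (1991) and Demichev (2014).

LEMMA 2.2. *Let $(U,V)$ be associated, with values in $[0,1]^2$, and let $U$ have a density bounded by $\Lambda$. Then*

$$
\int\operatorname{Cov}(1\{U>x\},1\{V>x\})dx\le(9\Lambda/8)^{1/3}\operatorname{Cov}(U,V)^{2/3}.
$$

PROOF. Let $V^*$ be a copy of $V$ independent of $U$, and put

$$
H(t)=\int\operatorname{Cov}(1\{U>x\},1\{V>x+t\})dx=E(U-V^*+t)_+-E(U-V+t)_+ .
$$

Then $H\ge0$ and $\int H=\operatorname{Cov}(U,V)$. The first expectation has second derivative at most $\Lambda$, and the second is convex. Hence $H(t)-\Lambda t^2/2$ is concave. At each point of differentiability,

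$$
0\le H(t+s)\le H(t)+sH'(t)+\Lambda s^2/2\quad\text{for all }s,
$$

so $H'(t)^2\le2\Lambda H(t)$. It follows that $\sqrt H$ is Lipschitz with constant $\sqrt{\Lambda/2}$. Therefore

$$
\operatorname{Cov}(U,V)\ge\int\big(\sqrt{H(0)}-\sqrt{\Lambda/2}\,|t|\big)_+^2dt=\tfrac23\sqrt{2/\Lambda}\,H(0)^{3/2}. \qquad∎
$$

The last lemma converts bounds on expectations into almost sure bounds. Its proof combines truncation with familiar convex comparisons for positively dependent sums (cf. Denuit *et al.* (2001), Boutsikas and Vaggelatou (2002)).

LEMMA 2.3. *For each $i$, let $N=2^i$ and let $T_i$ be a 1-Lipschitz function of $X_1,\dots,X_N$. Almost surely, $T_i-ET_i=o(\sqrt{N\log N})$ under* (A), *and $T_i-ET_i=O(\sqrt{N\log\log N})$ under* (B).

PROOF. Under (A), let $y^2=\varepsilon^2Ni$, with $\varepsilon>0$ arbitrary. Under (B), let $y^2=8\sigma^2N\log i$, $i\ge2$.

Put $S=\sum_{j\le N}(X_j-EX_j)$ and $U_\pm=\{S\pm(T_i-ET_i)\}/2$. The $U_\pm$ are centred nondecreasing functions of the sample, with sum $S$. For the convex function $\chi(x)=(|x|/y-3)_+$, with right derivative $\chi'$, association gives

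$$
E\chi(S)\ge E\chi(U_\pm)+E\{\chi'(U_\pm)U_\mp\}\ge E\chi(U_\pm).
$$

Since $T_i-ET_i=U_+-U_-$, we get $P(|T_i-ET_i|>8y)\le2E\chi(S)$. By the Borel–Cantelli lemma, it suffices to prove $\sum_iE\chi(S)<\infty$.

Write $S=S'+S''+S'''$, by integrating $\sum_{j\le N}Y_j(x)$ over $|x|\le N^{1/8}$, over $N^{1/8}<|x|\le N^{1/2}$ and over $|x|>N^{1/2}$. Then

$$
\chi(S)\le(|S'|/y-2)_++(S''/y)^2+|S'''|/y. \tag{2.7}
$$

Under (B) the last two terms vanish. Under (A),

$$
\sum_iE|S'''|/y\le c\sum_i2^{i/2}E\big[|X_1|1\{|X_1|>2^{i/2}\}\big]\le cEX_1^2 .
$$

Also, by (2.3),

$$
\sum_iE(S''/y)^2\le\varepsilon^{-2}\int\sum_ii^{-1}1\{2^{i/8}<|x|\le2^{i/2}\}\,\gamma(dx)\le3\sigma^2\varepsilon^{-2},
$$

since the indices in the inner sum lie in an interval $[i_0,4i_0)$.

It remains to treat $S'$. Let $\ell=2^{\lfloor i/8\rfloor}$, and split $S'$ into $N/\ell$ sums $V_b$ over consecutive blocks of length $\ell$. These are centred and associated, and $|V_b|\le2N^{1/4}$. By Lemma 2.1 and (2.2),

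$$
EV_b^2\le\sigma^2\ell,\qquad\sum_{b<b'}\operatorname{Cov}(V_b,V_{b'})\le N\{u(\ell)-u(N)\}.
$$

Let $S^*=\sum_bV_b^*$, where the $V_b^*$ are copies of the $V_b$, independent of each other and of the sample. Let $\phi$ be the even $C^1$ function which vanishes on $[-1,1]$ and has $\phi''=1\{1<|x|<2\}$ a.e. Then $(|x|-2)_+\le\phi(x)\le(|x|-1)_+$. With $R=\sum_{b'<b}V_{b'}^*+\sum_{b'>b}V_{b'}$, Lemma 2.1 gives

$$
\begin{aligned}
E\phi\Big(\frac{V_b+R}y\Big)-E\phi\Big(\frac{V_b^*+R}y\Big)
&=\frac1y\int\operatorname{Cov}\Big(1\{V_b>v\},\phi'\Big(\frac{v+R}y\Big)\Big)dv\\
&\le\frac1{y^2}\sum_{b'>b}\operatorname{Cov}(V_b,V_{b'}).
\end{aligned}
$$

Put $\lambda=y/(2\sigma^2N)$. For large $i$ we have $\lambda|V_b^*|\le1$ and $\lambda y\ge1$. Hence $Ee^{\pm\lambda S^*}\le e^{\lambda^2\sigma^2N}$ and $(|S^*|/y-1)_+\le e^{\lambda(|S^*|-y)}$. Summing over $b$, we find

$$
E(|S'|/y-2)_+\le\frac N{y^2}\{u(\ell)-u(N)\}+2\exp\Big(-\frac{y^2}{4\sigma^2N}\Big).
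$$

The exponential term is summable in $i$ in both cases. Under (B), $u(\ell)$ decays geometrically in $i$. Under (A),

$$
\sum_i\frac{u(2^{\lfloor i/8\rfloor})-u(2^i)}i=\sum_{s\ge0}\{u(2^s)-u(2^{s+1})\}\sum_{i=s+1}^{8s+7}\frac1i\le7u(1).
$$

Thus all three terms in (2.7) have summable expectations. ∎

## 3. Strong laws for changing functions

### 3.1 *Almost sure upper bounds*

We allow polynomially many functions at each sample size.

THEOREM 3.1. *Let $\mathcal G_n\subset\mathcal L$ be nonrandom, nonempty finite sets with $|\mathcal G_n|=O(n^q)$ for some $q\ge0$. Put $M_n=\max_{g\in\mathcal G_n}|S_n(g)|$. The following hold almost surely.*

(i) *Under* (A), $M_n=o(\sqrt{n\log n})$.

(ii) *Under* (B) *with* $1<a<3/2$, $M_n=O(\sqrt n(\log n)^{3/(2a)-1})$.

(iii) *Under* (B) *with* $a\ge3/2$, $M_n=O(\sqrt{n\log\log n})$.

PROOF. Let $N=2^i$, $\mathcal G=\bigcup_{n\le N}\mathcal G_n$ and

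$$
T_i=\max_{g\in\mathcal G}\max_{n\le N}|S_n(g)| .
$$

This is a 1-Lipschitz function of the sample, and $M_n\le T_i$ for $N/2<n\le N$. By Lemma 2.3, it suffices to prove the stated bounds for $ET_i$. Note that $m=\log(2N|\mathcal G|)=O(\log N)$.

(i) Fix $t>0$ and $\ell$, and let $\pi(x)=\max(-t,\min(x,t))$. Each $g\in\mathcal L$ can be written as

$$
g(x)=g(\pi(x))+\tilde g(x-\pi(x)),
$$

where $\tilde g(v)=g(t+v)-g(t)$ for $v\ge0$ and $\tilde g(v)=g(-t+v)-g(-t)$ for $v<0$. The function $\tilde g$ is 1-Lipschitz. Centre both terms.

For the first term, apply Theorem 2.2 to the sequence $\{\pi(X_j)+t\}/(2t)$. Its covariances are at most $\rho_k/(4t^2)$, and $\tau(\ell)\le\ell$. For the second term, apply Theorem 2.1 to the associated variables $X_j-\pi(X_j)$ and the functions $\pm\tilde g\,1\{j\le n\}$, and use (2.3). Together these give

$$
ET_i\le O(\sqrt N)+2\sqrt{Nu(\ell)m}+\sqrt{2N\gamma(\{|x|>t\})m}.
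$$

Divide by $\sqrt{N\log N}$ and let $N\to\infty$. Then let $\ell,t\to\infty$.

(ii), (iii) Condition (B) remains true if $a$ is lowered, so assume $1<a\le3/2$. Then $u(\ell)=O(\ell^{1-a})$, and Lemma 2.2 gives

$$
\tau(\ell)\le1+c\sum_{1\le k<\ell}k^{-2a/3}.
$$

Take $\ell=\lceil(\log N)^{3/a}\rceil$ in Theorem 2.2. We have $u(\ell)m=O((\log N)^{3/a-2})$. The quantity $\tau(\ell)$ obeys the same bound if $a<3/2$, and is $O(\log\log N)$ if $a=3/2$. Finally, $(N\ell^2m^2)^{1/3}=o(\sqrt N)$. ∎

### 3.2 *Sharpness of the bounds*

The order in (iii) is attained by independent uniform variables and $g_n(x)=x-1/2$, by the law of the iterated logarithm. The other two bounds are also sharp.

THEOREM 3.2. (i) *Let $L_n>0$ be nondecreasing, with $\limsup L_n\sqrt{(\log n)/n}=\infty$. There exist a stationary associated sequence, uniform on $[0,1]$ and satisfying* (A), *and smooth nonrandom $g_n\in\mathcal L$, such that*

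$$
\limsup_nL_nS_n(g_n)/n=\infty\quad a.s.
$$

(ii) *Let $1<a<3/2$. There exist a stationary associated sequence, uniform on $[0,1]$ and satisfying* (B), *and smooth nonrandom $g_n\in\mathcal L$, such that*

$$
\limsup_n\frac{S_n(g_n)}{\sqrt n(\log n)^{3/(2a)-1}}\ge c>0\quad a.s.
$$

Both parts use one construction. Let $\ell_d\ge1$, $d\ge0$, be real numbers, and put $\theta_d=1-1/\ell_d$. To each dyadic interval $J\subset[0,1]$ of length $2^{-d}$ attach a Markov chain $\{\xi_j^J,j\ge1\}$ on $\{-1,1\}$. It starts from a fair sign. At each step it keeps its value with probability $\theta_d$, and otherwise is redrawn as a fair sign. Different chains are independent.

At time $j$, start from $J_0(j)=[0,1]$. Given $J_d(j)=J$, put $\eta_d(j)=\xi_j^J$. Let $J_{d+1}(j)$ be the right half of $J$ if $\eta_d(j)=1$, and the left half otherwise. These intervals shrink to the point

$$
X_j=\tfrac12+\sum_{d\ge0}2^{-d-2}\eta_d(j). \tag{3.1}
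$$

LEMMA 3.1. *The sequence* (3.1) *is stationary and associated, $X_1$ is uniform on $[0,1]$, and*

$$
\rho_k=\frac1{16}\sum_{d\ge0}8^{-d}\theta_d^k\prod_{s<d}(1+\theta_s^k),\qquad k\ge1. \tag{3.2}
$$

PROOF. Stationarity is clear. For fixed $j$ the $\eta_d(j)$ are independent fair signs, so $X_j$ is uniform.

A step of a chain at level $d$ can be generated from a uniform variable $U$. Move to $-1$ if $U<1/(2\ell_d)$, move to $1$ if $U>1-1/(2\ell_d)$, and stay otherwise. This rule is nondecreasing in $U$ and in the current state. So the $\xi_j^J$ are nondecreasing functions of independent variables.

The midpoint of $J_d(j)$ is a nondecreasing function of finitely many $\xi_j^J$. Indeed, raising one sign either leaves the path unchanged or moves it from the left half of an interval to the right half. Independent variables are associated, and association is preserved by nondecreasing maps and by limits (Esary *et al.* (1967)). Hence $\{X_j\}$ is associated.

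Given the chains at levels less than $d$, each $\eta_d(j)$ has mean zero, and $\eta_d(1)\eta_d(1+k)$ has mean $\theta_d^k1\{J_d(1)=J_d(1+k)\}$. Thus different levels in (3.1) are uncorrelated, and

$$
P\{J_d(1)=J_d(1+k)\}=\prod_{s<d}\frac{1+\theta_s^k}2 .
$$

This gives (3.2). ∎

For $N\ge4$, let $d(N)$ be the largest integer $d$ with $2^d\le\frac12\log_2N$.

LEMMA 3.2. *Suppose that the sequence* (3.1) *satisfies* (A). *Let $N_r\ge4$ be integers with $N_{r+1}\ge2N_r$, and put $d_r=d(N_r)$. Assume that $\ell_{d_r}\le N_r$ and $\sum_r4^{d_r}/\ell_{d_r}<\infty$. Then there are smooth nonrandom $g_n\in\mathcal L$ such that, almost surely for all large $r$,*

$$
\max_{N_r<n\le2N_r}S_n(g_n)\ge c\,2^{-d_r}\sqrt{N_r\ell_{d_r}}.
$$

PROOF. Fix a smooth $\psi$, supported in $(0,1)$ and odd about $1/2$, with $|\psi'|\le1$ and $\kappa=2\int_{1/2}^1\psi>0$. Let $\ell_d\le N$ and $w=2^{-d}$. For dyadic $J$ of length $w$, put $\psi_J(x)=w\psi((x-\inf J)/w)$.

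The $2^{2^d}$ functions $g=\sum_J\pm\psi_J$ belong to $\mathcal L$ and satisfy $|g|\le w$. The maximum of $S_N(g)$ over them is

$$
T=\sum_J|S_N(\psi_J)| .
$$

The path at time $j$ reaches $J$ with probability $w$, independently of the chain $\xi^J$. If it does, $X_j$ is uniform on the half of $J$ selected by $\xi_j^J$. Hence

$$
E\{S_N(\psi_J)\mid\xi^J\}=\kappa w^2\sum_{j\le N}\xi_j^J .
$$

The redrawing times cut $\{1,\dots,N\}$ into $Q$ runs carrying independent fair signs, and $EQ\le2N/\ell_d$. The squared lengths of the runs add up to at least $N^2/Q$. By the inequalities of Khintchine and Jensen,

$$
E\Big|\sum_{j\le N}\xi_j^J\Big|\ge cN\,EQ^{-1/2}\ge c\sqrt{N\ell_d}.
$$

There are $1/w$ intervals $J$, and $T$ is 1-Lipschitz. Using Lemma 2.1 for the variance, we conclude that

$$
ET\ge c\,2^{-d}\sqrt{N\ell_d},\qquad\operatorname{Var}T\le\sigma^2N. \tag{3.3}
$$

Now take $N=N_r$ and $d=d_r$. By (3.3), $P(T<ET/2)\le c4^{d_r}/\ell_{d_r}$. So $T\ge ET/2$ for all large $r$, almost surely.

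Since $2^{2^d}\le\sqrt N$, the functions $\sum_J\pm\psi_J$ can all be listed among the $g_n$ with $N<n\le N+\sqrt N$. Do this for every $r$, and let the remaining $g_n$ vanish. For these $n$ we have $|S_n(g_n)-S_N(g_n)|\le w\sqrt N$. This is negligible compared with $ET$, because $\ell_{d_r}\to\infty$. ∎

PROOF OF THEOREM 3.2. In both parts we choose $\ell_d\le8^d$, which ensures $\ell_{d(N)}\le N$.

(i) Choose $N_r$ so that $N_{r+1}\ge2N_r$, the $d_r=d(N_r)$ are strictly increasing, $d_r\ge3r$, and

$$
L_{N_r}\sqrt{(\log N_r)/N_r}\ge4^r .
$$

Put $\ell_{d_r}=8^{d_r}4^{-r}$, and $\ell_d=1$ at all other levels. By (3.2),

$$
\sum_{k\ge1}\rho_k\le\sum_r8^{-d_r}\ell_{d_r}2^r=\sum_r2^{-r}<\infty .
$$

Also $4^{d_r}/\ell_{d_r}\le2^{-r}$, so Lemma 3.2 applies. Since $2^{d_r}>\frac14\log_2N_r$ and $L_n$ is nondecreasing, almost surely for large $r$,

$$
\max_{N_r<n\le2N_r}\frac{L_nS_n(g_n)}n\ge c\,2^{-r}L_{N_r}\sqrt{\frac{\log N_r}{N_r}}\ge c\,2^r .
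$$

(ii) Put $\ell_d=8^{d/a}$. Given $k$, let $d_*$ be the least $d$ with $\ell_d\ge k$. The numbers $x_d=k/\ell_d$, $d<d_*$, exceed one and form a geometric progression. Moreover, $\theta_d^k\le e^{-x_d}$ and $8^{-d}=k^{-a}x_d^a$. Hence $\prod_{s<d_*}(1+\theta_s^k)\le c$, and (3.2) gives

$$
\rho_k\le ck^{-a}\sum_{d<d_*}x_d^ae^{-x_d}+c\sum_{d\ge d_*}8^{-d}2^{d-d_*}\le ck^{-a}.
$$

Thus (B) holds. Take $N_r=4^{2^r}$, so that $d_r=r$. The series $\sum_r4^r/\ell_r$ converges because $a<3/2$. Finally,

$$
2^{-r}\sqrt{\ell_r}=(\tfrac12\log_2N_r)^{3/(2a)-1},
$$

and Lemma 3.2 completes the proof. ∎

We can now answer the question of the Introduction.

COROLLARY 3.1. *Let $L_n>0$ be nondecreasing. The following are equivalent.*

(a) *For every stationary associated sequence satisfying* (A), *and all nonrandom $L_n$-Lipschitz $g_n$ with $Eg_n(X_1)=0$, we have $S_n(g_n)/n\to0$ a.s.*

(b) $L_n=O(\sqrt{n/\log n})$.

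PROOF. If (b) holds, apply Theorem 3.1(i) to $g_n/L_n$. If it fails, multiply the functions of Theorem 3.2(i) by $L_n$. ∎

*Remark* 3.1. The sets $\mathcal G_n$ in Theorem 3.1(i), (ii) cannot be replaced by $\mathcal L$. In the example of Theorem 3.2(ii), take the largest $d$ with $\ell_d\le N$. Then (3.3) shows that $\sup_{g\in\mathcal L}S_N(g)\ge cN^{1-a/3}$ with probability tending to one, and $1-a/3>1/2$.

### 3.3 *A law of the single logarithm*

If the function may also vary within a row, the order $\sqrt{n\log n}$ is attained for every sequence satisfying (A). This case includes weighted sums with bounded weights.

THEOREM 3.3. *Suppose that* (A) *holds. For every nonrandom array $g_{nj}\in\mathcal L$,*

$$
\limsup_n\frac{|\sum_{j\le n}g_{nj}(X_j)|}{\sqrt{2n\log n}}\le\sigma\quad a.s.
$$

*Equality holds a.s. for $g_{nj}(x)=\epsilon_{nj}(x-EX_1)$, with suitable nonrandom signs $\epsilon_{nj}$.*

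PROOF. Fix an integer $p$. For $N=2^i$, divide $(N/2,N]$ into $p$ intervals of equal length. Let $T_{i,s}$ be the maximum of $|\sum_{j\le n}g_{nj}(X_j)|$ over the integers $n$ in the $s$-th interval. For each such $n$, Theorem 2.1 and (2.2) give

$$
ET_{i,s}\le\sigma\sqrt{2(1+1/p)\,n\log N}.
$$

Apply Lemma 2.3 for each $s\le p$, and let $p\to\infty$. This proves the inequality.

For equality, we first choose the signs at random, independently of the sample. Let $\ell(n)$ be the largest power of two dividing $n$. In row $n$, use independent fair signs, each held constant on a block of $\ell(n)$ consecutive indices. Let different rows be independent.

Fix $0<\theta<\sigma$. By (2.2), there are a power of two $\ell$ and a number $t$ such that

$$
s^2=\ell^{-1}E[V_1^21\{|V_1|\le t\}]>\theta^2,
$$

where $V_b$ is the centred sum of the $X_j$ over the $b$-th block of length $\ell$. A stationary associated sequence whose covariances tend to zero is ergodic (Newman (1984)), and this applies to $\{V_b\}$.

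Condition on the sample, and let $n\to\infty$ along the arithmetic progression $\{n:\ell(n)=\ell\}$. Almost surely, the complete blocks with $|V_b|\le t$ contribute a sum of independent, centred, uniformly bounded terms, with variance $v_n\sim s^2n$. Kolmogorov's exponential bounds (Stout (1974), Theorem 5.2.2) show that such a sum exceeds $x_n\sqrt{v_n}$ with probability $\exp\{-(1+o(1))x_n^2/2\}$, whenever $x_n\to\infty$ and $x_n=o(\sqrt{v_n})$.

The other blocks contribute an independent symmetric variable. So the row sum exceeds $\theta\sqrt{2n\log n}$ with conditional probability at least $n^{-\theta^2/s^2-o(1)}$. These probabilities have a divergent sum, and the rows are conditionally independent. By the second Borel–Cantelli lemma, the upper limit is at least $\theta$ a.s. Let $\theta\uparrow\sigma$ along a sequence, and fix the signs by Fubini's theorem. ∎

## 4. Kernel-type density and failure rate estimators

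Let $X_1$ have density $f$, survival function $\bar F$ and failure rate $r=f/\bar F$. For nonrandom $h_n>0$, consider the estimators of Bagai and Prakasa Rao (1995),

$$
f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad r_n(x)=\frac{f_n(x)}{\bar F_n(x)} .
$$

Here $\bar F_n$ is the empirical survival function, and we set $r_n=0$ where $\bar F_n=0$.

THEOREM 4.1. *Suppose that* (A) *holds and that $K$ is a Lipschitz probability density. For every compact interval $I$,*

$$
\sup_{x\in I}|f_n(x)-Ef_n(x)|=o\Big(\sqrt{\frac{\log n}{nh_n^4}}\Big)\quad a.s. \tag{4.1}
$$

*Suppose further that $f$ is bounded on $R$ and continuous at each point of $I$, that $h_n\to0$, and that $\liminf nh_n^4/\log n>0$. Then $f_n\to f$ uniformly on $I$ a.s. If also $\bar F>0$ on $I$, then $r_n\to r$ uniformly on $I$ a.s.*

PROOF. Let $C_K$ be the Lipschitz constant of $K$. The function

$$
g_{n,x}(y)=\frac{h_n}{C_K}\Big\{K\Big(\frac{x-y}{h_n}\Big)-EK\Big(\frac{x-X_1}{h_n}\Big)\Big\}
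$$

belongs to $\mathcal L$, and $f_n(x)-Ef_n(x)=C_KS_n(g_{n,x})/(nh_n^2)$. Moving $x$ by at most $1/n$ changes $S_n(g_{n,x})$ by at most 2. So (4.1) follows from Theorem 3.1(i), applied to a grid of mesh $1/n$ in $I$.

Under the further assumptions, $Ef_n(x)=\int K(v)f(x-h_nv)dv\to f(x)$ uniformly on $I$. Finally, ergodicity gives $\sup_x|\bar F_n(x)-\bar F(x)|\to0$ a.s., and $\inf_I\bar F>0$. ∎

*Remark* 4.1. Bagai and Prakasa Rao (1995) work with exponentially decaying covariances and $nh_n^4\to\infty$. Theorem 4.1 needs only summable covariances, at the cost of a logarithm in the bandwidth condition. Corollary 3.1 shows that this logarithm is necessary for general functions with derivatives of order $h_n^{-2}$. We do not claim that it is necessary for a fixed kernel.

## REFERENCES

Bagai, I. and Prakasa Rao, B. L. S. (1991). Estimation of the survival function for stationary associated processes, *Statist. Probab. Lett.*, **12**, 385–391.

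Bagai, I. and Prakasa Rao, B. L. S. (1995). Kernel-type density and failure rate estimation for associated sequences, *Ann. Inst. Statist. Math.*, **47**, 253–266.

Birkel, T. (1989). A note on the strong law of large numbers for positively dependent random variables, *Statist. Probab. Lett.*, **7**, 17–20.

Boutsikas, M. V. and Vaggelatou, E. (2002). On the distance between convex-ordered random variables, with applications, *Adv. in Appl. Probab.*, **34**, 349–374.

Çağın, T. and Oliveira, P. E. (2014). A note on weighted sums of associated random variables, *Acta Math. Hungar.*, **143**, 96–106.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *Ann. Statist.*, **41**, 2786–2819.

Dabrowski, A. R. (1985). A functional law of the iterated logarithm for associated sequences, *Statist. Probab. Lett.*, **3**, 209–212.

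Demichev, V. P. (2014). An optimal estimate for the covariance of indicator functions of associated random variables, *Theory Probab. Appl.*, **58**, 675–683.

Denuit, M., Dhaene, J. and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums?, *Insurance Math. Econom.*, **28**, 305–308.

Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited, *Amer. Math. Monthly*, **117**, 138–160.

Esary, J., Proschan, F. and Walkup, D. (1967). Association of random variables, with applications, *Ann. Math. Statist.*, **38**, 1466–1474.

Hill, J. B. (2025). $\mathcal L_q$-maximal inequality for high dimensional means under dependence, arXiv:2505.17800.

Lai, T. L. (1974). Limit theorems for delayed sums, *Ann. Probab.*, **2**, 432–440.

Li, D., Rao, M. B. and Wang, X. (1995). On the strong law of large numbers and the law of the logarithm for weighted sums of independent random variables with multidimensional indices, *J. Multivariate Anal.*, **52**, 181–198.

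Newman, C. M. (1980). Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74**, 119–128.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables, *Inequalities in Statistics and Probability* (ed. Y. L. Tong), 127–140, IMS, Hayward, California.

Stout, W. F. (1974). *Almost Sure Convergence*, Academic Press, New York.

Xing, G., Yang, S. and Liu, A. (2008). Exponential inequalities for positively associated random variables and applications, *J. Inequal. Appl.*, Article ID 385362.
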